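# Learning Mixtures of Product Distributions with Adversarial Corruptions: Polynomial Time and Near-Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm for learning latent class models should run in polynomial time, and it should keep working when a small fraction $\eta$ of its data is corrupted. For mixtures of product distributions, both requirements have been met only for one component, and for two balanced components with error $O(\eta^{1/6})$. Diakonikolas et al. (2016) asked whether balance can be dropped and whether the error can be made nearly linear in $\eta$. We answer both questions positively, for every fixed number of components.

Given an $\eta$-corrupted sample from any mixture of $k$ product distributions on $[b]^n$, our algorithm outputs a mixture of $k$ product distributions at total variation distance $\eta\log^{O_k(1)}(1/\eta)$, in time $O_k\big((nb)^{O(k)}\eta^{-O(k^3)}\big)$. It assumes nothing about separation, mixing weights or marginals, and its error does not depend on $n$ or $b$. The proof rests on an interpolation theorem that controls total variation distance by moments of degree at most $2k$, with no loss in the dimension.

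## 1 Introduction

A mixture of product distributions describes a population of $k$ hidden classes, within each of which $n$ observed attributes are independent. The model is a standard tool in social science (Lazarsfeld and Henry, 1968), label aggregation (Dawid and Skene, 1979) and population genetics (Pritchard et al., 2000). Learning it is one of the oldest problems in computational distribution learning (Kearns et al., 1994). For each fixed $k$, it can be learned in polynomial time from clean samples (Feldman et al., 2008).

Much less is known when an adversary replaces an $\eta$ fraction of the samples. As an example, take the uniform distribution on $\{0,1\}^n$ and let the adversary insert all-ones vectors. Each marginal moves by only $\eta/2$. Yet once $n\gg1/\eta^2$, the product distribution with the new marginals is almost disjoint from the truth. An exponential-time estimator achieves error $O(\eta)$ in every dimension, so the difficulty is computational.

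Efficient robust estimators in high dimensions were introduced by Diakonikolas et al. (2016) and Lai et al. (2016). They now exist for mixtures of any constant number of Gaussians. For discrete mixtures, Diakonikolas et al. (2016) handled two binary product distributions whose marginals are bounded away from $0$ and $1$, with error $O(\eta^{1/6})$. They left open both the removal of this assumption and a nearly linear error bound. To our knowledge, no polynomial-time algorithm with error $\eta^{\Omega(1)}$ has been published for two general components, or for three balanced ones.

Three obstacles separate this problem from the Gaussian one. The parameters are not identifiable. Moments that repeat a coordinate are not observable. Low-degree polynomials have heavy tails when some symbols are rare. We therefore ask:

> **Can an arbitrary mixture of $k$ product distributions be learned from $\eta$-corrupted samples in polynomial time, with error nearly linear in $\eta$?**

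We show that it can, in two stages.

**Local setting.** We first suppose that all components lie within distance $R$ of a known product distribution, in a coordinatewise Hellinger metric.

- We prove that the total variation distance between two such mixtures is at most $R^{O_k(1)}$ times their discrepancy on a convex class of light-tailed polynomials of degree at most $2k$ (Theorem 5).
- We fit a mixture to noisy values of these polynomials, with error linear in the noise (Theorem 6). Second moments locate the parameters up to the square root of the noise, outside a few exceptional coordinates. One linearized convex program then recovers the linear rate.
- We alternate fitting with outlier removal to reach error $R^{O_k(1)}\eta$ (Theorem 7).

**General setting.** We then remove the supposition. If a component is far from everything found so far, the local learner is forced to discard most of its samples. The heaviest such component makes up a constant fraction of the discarded data, even when its weight is only of order $\eta$. We locate it by list decoding and repeat. This gives the main result (Theorem 9).

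Table 1 compares the guarantees.

| Work | Components | Assumption | Error under corruption | Time |
|---|---|---|---|---|
| Feldman et al. (2008) | $k$ | clean data | not covered | $(n/\epsilon)^{O(k^3)}$ |
| Chen and Moitra (2019) | $k$ | clean data | not covered | $(n/\epsilon)^{O(k^2)}$ |
| Diakonikolas et al. (2016) | 1 | none | $O(\sqrt{\eta\log(1/\eta)})$ | polynomial |
| Arulandu et al. (2025) | 1 | none | $O(\eta\log(1/\eta))$ | polynomial |
| Diakonikolas et al. (2016) | 2 | balanced marginals | $O(\eta^{1/6})$ | polynomial |
| **Theorem 9** | $k$ | none | $\eta\log^{O_k(1)}(1/\eta)$ | $n^{O(k)}\eta^{-O(k^3)}$ |

*Table 1: Learning in total variation distance over $\{0,1\}^n$. In the first two rows $\epsilon$ is the target accuracy. Factors depending only on $k$ are omitted.*

## 2 Related Work

**Mixtures of product distributions.** Freund and Mansour (1999) learned two components, and Feldman et al. (2008) learned any constant number. Chen and Moitra (2019) improved the running time and proved an $n^{\Omega(\sqrt k)}$ statistical query lower bound. Gordon et al. (2024) recover the parameters under a separation condition. Chen and Moitra (2019) and Kwon et al. (2023) bound total variation distance by moments of degree $O(k)$. Their bounds lose a factor $n^{O(k)}$, which more data can offset only when the data are clean.

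**Robust learning of product distributions.** The closest works are Diakonikolas et al. (2016), discussed above, and Arulandu et al. (2025). The latter learn one arbitrary binary product distribution with nearly linear error. They use linear tests with bounded coefficients and bounded variance, together with a convex relaxation. Our tests are a higher-degree version of that class. Some logarithmic loss is to be expected: efficient statistical query algorithms cannot reach error $o(\eta\sqrt{\log(1/\eta)})$ even for the mean of one binary product distribution (Diakonikolas, Kane and Sun, 2022).

**Gaussian mixtures.** Robust algorithms were given by Kane (2021), Liu and Moitra (2021) and Bakshi et al. (2022). Liu and Moitra (2022) obtain nearly linear error by alternating robust moment estimation with improvement of the hypothesis. Section 4.3 follows their scheme. Moment comparison inequalities for Gaussian location mixtures appear in Wu and Yang (2020), who use polynomial interpolation, and in Doss et al. (2023).

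**Technical tools.** Lemma 2(c) is a simple form of global hypercontractivity (Keevash et al., 2024). We prove it with a counting argument from Janson et al. (2004). Theorem 5 uses the interpolation operator of Kergin (1980), in the form given by Micchelli and Milman (1980). Section 4.2 uses cross approximation (Bebendorf, 2000), barycentric spanners (Awerbuch and Kleinberg, 2008), and the idea of guessing a sketch of an unknown factor (Razenshteyn et al., 2016). List-decodable estimation was studied by Charikar et al. (2017). Our decoder adapts the multifilter of Diakonikolas, Kane and Stewart (2018) and Diakonikolas, Kane and Kongsgaard (2020) to unknown coordinate variances.

## 3 Preliminaries

Let $b\ge2$ and $\Omega=[n]\times[b]$. We view a vector in $\mathbb R^\Omega$ as a table with $n$ rows. Operations on vectors are entrywise, with $0/0=0$. For $B\subseteq[n]$, the vector $u_B$ agrees with $u$ on the rows in $B$ and is zero elsewhere. For a signed measure $\nu$ on $[b]^n$ we write $\|\nu\|_1=\sum_x|\nu(x)|$, so that $d_{\rm TV}(D,D')=\|D-D'\|_1/2$.

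**Product distributions.** A product distribution $P_p$ is specified by a table $p$ whose rows are probability vectors, and we also call $p$ a product distribution. A point $x\in[b]^n$ is identified with the $0/1$ table of its point mass. Distance between product distributions always means
$$\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2 .$$
Balls in this metric are convex. The unknown mixture is $D=\sum_{j=1}^kw_jP_{p^j}$.

**Learning objective.** The learner knows $k$ and $\eta\in(0,1/10]$. It must output a mixture of at most $k$ product distributions that is close to $D$.

**Definition 1 (Corrupted sample).** An $\eta$-corrupted sample of size $N$ is obtained by drawing $N$ independent points from $D$, after which an adversary who sees them replaces at most $\eta N$ of them arbitrarily.

Give each sample point mass $1/N$. Let $\mu$ be the resulting measure after corruption and $\mu^\circ$ the measure before it. Let $\mu_j$ be the part of $\mu^\circ$ drawn from component $j$. For $\mathcal G\subseteq[k]$, put $\mu_{\mathcal G}=\sum_{j\in\mathcal G}\mu_j$ and $D_{\mathcal G}=\sum_{j\in\mathcal G}w_jP_{p^j}$.

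**Tests.** Set $d=2k$. A *pattern* is a set $T\subseteq\Omega$ with at most one element in each row, and $y^T=\prod_{\omega\in T}y_\omega$. A *test* is a polynomial $F(y)=\sum_{|T|\le d}F_Ty^T$, with the sum over patterns. Fix a product distribution $c$, called the *anchor*, and define
$$\|F\|_c^2=\max_{U\subseteq\Omega}\ \sum_{T\supseteq U}F_T^2\,c^{T\setminus U}.$$
We drop the subscript when the anchor is clear. A *unit* test has $\|F\|\le1$. Every coefficient of $F$ is at most $\|F\|$ in absolute value. The norm is multiplicative for tests on disjoint sets of rows.

Identifying $v\in\mathbb R^\Omega$ with the test $\langle v,y\rangle$ gives $\|v\|=\max\{\|v\|_\infty,\|\sqrt c\,v\|_2\}$. The dual norm is
$$\|u\|_*=\max_{\|v\|\le1}\langle v,u\rangle=\min\{\|a\|_2+\|e\|_1:\ u=\sqrt c\,a+e\}.$$
Both norms are monotone in the absolute values of the entries.

Tests are evaluated at $x-c$. Thus $\nu[f]=\sum_x\nu(x)f(x-c)$, and the event $\{F^2>L\}$ means $\{x:F(x-c)^2>L\}$. By independence, $P_p[F]=F(p-c)$. We measure moment errors by
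$$\|\nu\|_{\rm I}=\max_{\|F\|\le1}\nu[F],\qquad\|\nu\|_{\rm II}=\max_{\|F\|,\|F'\|\le1}\nu[FF'].$$
Since $1$ is a unit test, $\|\nu\|_{\rm I}\le\|\nu\|_{\rm II}$. We write $\partial_u$ for the derivative in direction $u$.

**Lemma 2.** *Let $F$ be a test.*

*(a) $\|\partial_uF\|\le\sqrt d\,\|u\|_*\|F\|$ for every $u$.*

*(b) If $\mathsf h(p,c)\le r$, then $\|p-c\|_*\le2r+r^2$ and $\|F\|_p\le(2+2r^2)^{d/2}\|F\|_c$.*

*(c) $P_c[F^q]^{1/q}\le(2dq^2)^{d/2}\|F\|_c$ for every even $q\ge2$.*

**Lemma 3.** *Let $M$ be a bilinear form on pairs of tests, each possibly restricted to a prescribed set of patterns. Let $\|M\|$ be its maximum over unit tests. There is a convex function $\operatorname{sdp}(M)$, computed by a semidefinite program of size $(nb)^{O(k)}$, with $\|M\|\le\operatorname{sdp}(M)\le2\|M\|$. Unit tests with $M(F,F')\ge\|M\|/2$ can be found in randomized time $(nb)^{O(k)}$.*

For a signed measure $\nu$, $\operatorname{sdp}(\nu)$ refers to the form $\nu[FF']$.

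**Conventions.** Put $\eta_0=\eta/(10k)$ and $R_0=2k+\ln(1/\eta_0)$. A radius $R$ always satisfies $R\ge R_0$. We write $X\lesssim Y$ if $X\le R^CY$ for some $C$ that depends only on $k$. An *$r$-local $k'$-mixture* is a nonnegative combination of $k'\le k$ product distributions within distance $r$ of the anchor, with total mass at most one.

We treat convex programs as exactly solvable. Each is needed only up to a constant factor and an inverse-polynomial additive error. The randomized step of Lemma 3 is repeated often enough that all its calls succeed with probability $0.99$, and we assume that they do.

**Good samples.** Let $Z=(2nb)^{2d}$. We call the clean sample *good* if:

- **(G1)** $|\mu_j(g>0)-w_jP_{p^j}(g>0)|\le\eta_0/(2kZ)$ for all $j$ and all polynomials $g$ of degree at most $2d$;
- **(G2)** $|\mu^\circ(S)-D(S)|\le\eta$ for every set $S=\{x:D'(x)>D''(x)\}$, where $D',D''$ are mixtures of $k$ product distributions.

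**Lemma 4.** *If $N\ge(nb)^{C_0k}/\eta^2$ for a large absolute constant $C_0$, the sample is good with probability $0.99$. For a good sample, the following hold for every anchor and radius $R$, with some $1\le L\lesssim1$.*

*(a) $\|\mu_{\mathcal G}-D_{\mathcal G}\|_{\rm II}\le\eta_0$ for every $\mathcal G$.*

*(b) Let $\nu$ be a $2R$-local mixture, or let $\nu=\mu_{\mathcal G}$ where $D_{\mathcal G}$ is $2R$-local. For every unit test $F$ and every measure $0\le\rho\le\nu$,*
$$\nu(F^2>L)\le2\eta_0,\qquad\rho[F^2]\le L(\|\rho\|_1+2\eta_0).$$

These three lemmas are proved in Appendix A. From now on the sample is assumed to be good.

## 4 Results for the Local Setting

In this section the learner is given an anchor $c$ and a radius $R$ such that the components of interest lie within distance $R$ of $c$. Later $R$ will be polylogarithmic in $1/\eta$. We can therefore afford to lose powers of $R$, but not a factor exponential in $R$.

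### 4.1 Identifiability from tests

We begin by showing that tests are as powerful as arbitrary bounded functions for comparing local mixtures.

**Theorem 5.** *Let $p^0,\dots,p^m$, with $m<2k$, be any product distributions within distance $2R$ of $c$. For every $h:[b]^n\to[-1,1]$ there is a test $F$ with $\|F\|\lesssim1$ and*
$$P_{p^j}[F]=\mathbb E_{x\sim P_{p^j}}h(x)\qquad\text{for all }j.$$
*Consequently, any two $2R$-local $k$-mixtures satisfy $\|D'-D''\|_1\lesssim\|D'-D''\|_{\rm I}$.*

The bound is linear, free of $n$ and $b$, and uniform as components merge or weights vanish. The idea is to interpolate the function $p\mapsto\mathbb E_{P_p}h$ at the given points. Kergin's interpolant uses only derivatives inside their convex hull, where Parseval's identity bounds them. It also never multiplies two variables from the same row, so the result is a test. The proof is in Appendix B.1.

### 4.2 Fitting a mixture to noisy moments

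Theorem 5 reduces learning to finding a local mixture whose moments nearly match those of a given measure $\nu$. This problem is not convex.

**Algorithm.** Let $\mathbb G$ be the set of multiples of $\eta$ in $[-R^C,R^C]$, for a large $C=C(k)$. For $B\subseteq[n]$, define a linear map on the tests $G$ of degree less than $d$ that involve no row of $B$:
$$\hat AG=\sum_x\nu(x)\,G(x-c)\,(x-c)_B .$$
In operator norms, tests are measured by $\|\cdot\|$ and vectors by $\|\cdot\|_*$. Subroutine 1 extracts $k$ vectors that approximately span the range of $\hat A$.

> **Subroutine 1: Cross$(\nu,B)$**
>
> 1. Set $\Gamma=I$, acting on vectors supported on $B$.
> 2. For $t=1,\dots,k$:
>    - by Lemma 3, find $v$ and $G$ of norm at most one with $s=\langle v,\Gamma\hat AG\rangle\ge\|\Gamma\hat A\|/2$;
>    - set $\phi_t=\Gamma\hat AG/s$, or $\phi_t=0$ if $s=0$;
>    - update $\Gamma\leftarrow(I-\phi_tv^\top)\Gamma$.
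> 3. Return $\mathcal Z_B=\{\sum_t\theta_t\phi_t:\theta\in\mathbb G^k\}$.

For $J\subseteq[n]$, the *gaps* of $J$ are the maximal intervals of $[n]\setminus J$. The *blocks* of $J$ are its gaps and its singletons. Algorithm 1 has three parts.

- **Enumeration** (Lines 1–2). It guesses a few exceptional rows $J$ and a low-dimensional approximation of each component on each block.
- **Exceptional rows** (Line 3). Parameters in these rows may be unidentifiable. It finds valid parameters that have nearly the same effect on all tests.
- **Linearization** (Line 4). It refines the guess by a convex program.

> **Algorithm 1: Fit$(\nu,c,R,k')$**
>
> 1. For each $J\subseteq[n]$ with $|J|\le2k$, run Cross on every block of $J$ and execute Line 2.
> 2. Execute Lines 3–4 for every choice of:
>    - nonnegative weights $\tilde w\in\mathbb G^{k'}$ with sum at most one;
>    - vectors $\tilde z_B^j\in\mathcal Z_B$, for each block $B$ and $j\le k'$;
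>    - matrices $\tilde\kappa^i\in\mathbb G^{k'\times k'}$, for $i\in J$.
> 3. For each $i\in J$, minimize $\max_l\|\sum_j\tilde\kappa^i_{lj}(y^j-\tilde z^j_{\{i\}})\|_*$ over $y^1,\dots,y^{k'}$ supported on row $i$ such that each $c+y^j$ is a product distribution. Let $z^j$ equal these minimizers on $J$, and $\tilde z^j_B$ on each gap $B$.
> 4. Over product distributions $\hat p^j$ with $\mathsf h(\hat p^j,c)\le2R$, writing $\delta^j=\hat p^j-c-z^j$, minimize
> $$\Phi=\max_{\|F\|\le1}\Big|\nu[F]-\sum_j\tilde w_j\big(F(z^j)+\partial_{\delta^j}F(z^j)\big)\Big|+\sum_j\tilde w_j\|\delta^j\|_*^2 .$$
> Record the candidate $\sum_j\tilde w_jP_{\hat p^j}$.
> 5. Return the candidate $\hat D$ with the smallest $\|\nu-\hat D\|_{\rm I}$.

**Theoretical guarantee.** The output competes with every local mixture.

**Theorem 6.** *Let $\nu$ be a measure supported on at most $N$ points. Algorithm 1 runs in time $\operatorname{poly}(N)(nb)^{O(k)}R^{O_k(1)}\eta^{-O(k^3)}$ and returns a $2R$-local $k'$-mixture $\hat D$. For every $R$-local $k'$-mixture $D_0$,*
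$$\|\hat D-D_0\|_{\rm I}\lesssim\|\nu-D_0\|_{\rm I}+\eta .$$

If the moment error is $\xi$, the enumeration reaches parameter accuracy only $\sqrt\xi$. This suffices because the error of linearization is quadratic. The proof is in Appendix B.2.

### 4.3 Removing the corruptions

**Algorithm.** A hypothesis with error $\epsilon$ predicts second moments of tests to accuracy about $\epsilon$. After we delete mass $\beta$ to match those predictions, the first moments are accurate to about $\sqrt{\beta\epsilon}$. Algorithm 2 refits and repeats.

> **Algorithm 2: LocalLearn$(\nu,c,R,\beta,k')$**
>
> 1. Set $\hat D_0=0$ and $t_{\max}=\lceil\log_2(1/\eta)\rceil$.
> 2. For $t=0,\dots,t_{\max}$:
>    - let $\nu_t$ minimize $\operatorname{sdp}(\nu'-\hat D_t)$ subject to $0\le\nu'\le\nu$ and $\|\nu-\nu'\|_1\le\beta$;
>    - set $\hat D_{t+1}=\text{Fit}(\nu_t,c,R,k')$.
> 3. Return $(\hat D,\nu')=(\hat D_{t_{\max}},\nu_{t_{\max}})$.

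**Theoretical guarantee.** We control both the hypothesis and the retained data.

**Theorem 7.** *Suppose that $D_{\mathcal G}$ is $R$-local, $k'=|\mathcal G|$, $\beta\ge\eta$, and the measure $\nu\ge0$ satisfies $\|\nu-\mu_{\mathcal G}\|_1\le\beta$. Then the output of Algorithm 2 satisfies*
$$\|\hat D-D_{\mathcal G}\|_1\lesssim\beta,\qquad(\nu'-\mu_{\mathcal G})_+[F^2]\lesssim\beta\quad\text{for every unit test }F.$$

The first inequality solves the local problem. The second says that the surviving outliers cannot place much mass far out in any one direction. We use it next to find missing components. The proof is in Appendix B.3.

## 5 Results for the General Setting

We now construct the anchors from the corrupted data.

### 5.1 Locating one component

**Algorithm.** Subroutine 2 receives a measure $\rho$, an $\alpha$ fraction of which comes from one product distribution. It normalizes each direction using the current mean as the anchor, so it needs no prior bound on the marginals. Put $\Lambda=80/\alpha$.

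> **Subroutine 2: ListDecode$(\rho,\alpha)$**
>
> If $\rho=0$, return the empty list. Otherwise scale $\rho$ to mass one and set $\rho'=\rho$. Repeat the following on each branch while $\|\rho'\|_1\ge\alpha/2$.
>
> 1. Let $m$ be the mean of $x$ under $\rho'/\|\rho'\|_1$, and let $V(v)=\sum_x\rho'(x)\langle v,x-m\rangle^2$. Find $v$ that maximizes $V$ over $\|v\|_m\le1$ up to a factor two.
> 2. If $V(v)\le16\Lambda^2$, output $m$ and end the branch.
> 3. Put $t(x)=\langle v,x\rangle$. Let $a$ be smallest with $\rho'(t\le a)\ge\alpha/4$, and let $a'$ be largest with $\rho'(t\ge a')\ge\alpha/4$.
> 4. If $a'-a>\Lambda$, split into two branches by restricting $\rho'$ to $\{t>a\}$ or to $\{t<a'\}$.
> 5. Otherwise, multiply $\rho'$ by $1-(t-a)^2/\max_{\operatorname{supp}\rho'}(t-a)^2$.

**Theoretical guarantee.**

**Proposition 8.** *Subroutine 2 outputs at most $2^{4/\alpha}$ product distributions, in polynomial time per branch. Suppose that some measure $0\le\gamma\le\rho$ has $\|\gamma\|_1\ge\alpha\|\rho\|_1>0$, and that for some product distribution $p$,*
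$$\sum_x\gamma(x)\langle v,x-p\rangle^2\le4\|\gamma\|_1\|v\|_p^2\qquad\text{for all }v.$$
*Then some output $m$ satisfies $\mathsf h(m,p)=O(\alpha^{-3/2})$.*

We use this only with $\alpha=1/(16k^2)$. The proof is in Appendix C.1.

### 5.2 Learning an arbitrary mixture

**Algorithm.** For product distributions $c,c'$, define
$$v_{c,c'}=\frac{c'-c}{c'+c},\qquad\Delta(c,c')=\langle v_{c,c'},c'-c\rangle,\qquad S(c,c')=\{x:\langle v_{c,c'},x-c\rangle\ge\Delta(c,c')/2\}.$$
Direct calculation gives
$$\Delta(c,c')\ge\mathsf h(c,c')^2,\qquad\|v_{c,c'}\|_c^2\le\max\{1,\Delta(c,c')\},\qquad S(c,c')\cup S(c',c)=[b]^n.\tag{1}$$
Given a set $\mathcal C$ of anchors, the *cell* of $c\in\mathcal C$ is the complement of $\bigcup_{c'\in\mathcal C\setminus\{c\}}S(c,c')$. By (1), the cells are disjoint. Define radii by $R_{t+1}=2R_t^K$, for a large $K=K(k)$.

> **Algorithm 3: RobustMix**
>
> 1. Start a list with one arbitrary product distribution, and call Explore$(\emptyset,0)$.
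> 2. For each $\hat D$ in the list, and each set $S=\{D'>D''\}$ with $D',D''$ in the list, estimate $\hat D(S)$ to within $\eta$ by sampling.
> 3. Return the $\hat D$ with the smallest estimated value of $\max_S|\hat D(S)-\mu(S)|$.
>
> **Explore$(\mathcal C,t)$**
>
> 4. If $t>2k$, return.
> 5. If two anchors are within distance $R_t^K$, delete one of them, call Explore on the remaining set at level $t+1$, and return.
> 6. For each $\beta\in\{\eta,2\eta,4\eta,\dots\}$ with $\beta\le4k$, and each family of positive integers $(k_c)_{c\in\mathcal C}$ with sum at most $k$:
>    - let $\nu_c$ be $\mu$ restricted to the cell of $c$, and set $(\hat D_c,\nu'_c)=\text{LocalLearn}(\nu_c,c,R_t,\beta,k_c)$;
>    - if $\sum_c\hat D_c\ne0$, normalize it and add it to the list;
>    - for each $m\in\text{ListDecode}\big(\mu-\sum_c\nu'_c,\ 1/(16k^2)\big)$, call Explore$(\mathcal C\cup\{m\},t+1)$.
> 7. Call Explore$(\mathcal C,t+1)$.

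**Theoretical guarantee.** We can now state the main result.

**Theorem 9.** *Let $D$ be any mixture of $k$ product distributions on $[b]^n$, and let $\eta\in(0,1/10]$. Given an $\eta$-corrupted sample of size $N=\lceil(nb)^{C_0k}/\eta^2\rceil$, Algorithm 3 runs in time $O_k\big((nb)^{O(k)}\eta^{-O(k^3)}\big)$. With probability at least $0.9$, it returns a mixture $\hat D$ of at most $k$ product distributions with*
$$d_{\rm TV}(\hat D,D)\le\eta\,\ln^{C_k}(1/\eta),$$
*where $C_k$ depends only on $k$.*

Every estimator has worst-case error $\Omega(\eta)$, so the guarantee is optimal up to the logarithmic factor. The case $k=b=2$ answers both questions of Diakonikolas et al. (2016). The theorem also covers misspecification. By coupling, independent samples from a distribution within $\eta/2$ of $D$ form an $\eta$-corrupted sample with high probability. The proof is in Appendix C.2.

## 6 Conclusion

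We have shown that mixtures of any fixed number of product distributions can be learned properly and in polynomial time under adversarial corruption. The error is nearly linear in the corruption rate, and no assumption is made on the mixture. We have not optimized the exponent $C_k$. It also remains open whether the same guarantee is achievable efficiently with a number of samples nearly linear in $n$.

## References

- N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- A. Arulandu, I. Diakonikolas, D. Kane and J. Li. Agnostic product mixed state tomography via robust statistics. arXiv, 2025.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Bakshi, I. Diakonikolas, H. Jia, D. Kane, P. Kothari and S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*, 2022.
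- M. Bebendorf. Approximation of boundary element matrices. *Numer. Math.*, 2000.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019.
- A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- I. Diakonikolas, D. Kane and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. *NeurIPS*, 2020.
- I. Diakonikolas, D. Kane and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.
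- I. Diakonikolas, D. Kane and Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. *COLT*, 2022.
- N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
- J. Feldman, R. O'Donnell and R. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 2008.
- Y. Freund and Y. Mansour. Estimating a mixture of two product distributions. *COLT*, 1999.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*, 2024.
- S. Janson, K. Oleszkiewicz and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 2004.
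- D. Kane. Robust learning of mixtures of Gaussians. *SODA*, 2021.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.
- P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 1980.
- J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. *ICML*, 2023.
- K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- P. Lazarsfeld and N. Henry. *Latent Structure Analysis*. Houghton Mifflin, 1968.
- A. Liu and A. Moitra. Settling the robust learnability of mixtures of Gaussians. *STOC*, 2021.
- A. Liu and A. Moitra. Learning GMMs with nearly optimal robustness guarantees. *COLT*, 2022.
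- C. Micchelli and P. Milman. A formula for Kergin interpolation in $\mathbb R^k$. *J. Approx. Theory*, 1980.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- J. Pritchard, M. Stephens and P. Donnelly. Inference of population structure using multilocus genotype data. *Genetics*, 2000.
- I. Razenshteyn, Z. Song and D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Proofs for Section 3

### A.1 Proof of Lemma 2

**(a)** The coefficient of $y^T$ in $\partial_uF$ is $\sum_{\omega\notin T}u_\omega F_{T\cup\{\omega\}}$. For $u=\sqrt c\,a$, Cauchy–Schwarz gives
$$\sum_{T\supseteq U}(\partial_uF)_T^2\,c^{T\setminus U}\le\|a\|_2^2\sum_{T\supseteq U}\sum_{\omega\notin T}F_{T\cup\{\omega\}}^2\,c_\omega\,c^{T\setminus U}\le d\,\|a\|_2^2\|F\|^2,$$
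because each pattern is counted at most $d$ times. If $u$ is the standard basis vector at $\omega$, then $\|\partial_uF\|\le\|F\|$, by using $U\cup\{\omega\}$ in the definition of $\|F\|$. The formula for $\|u\|_*$ and the triangle inequality finish the proof.

**(b)** The first claim follows from $p-c=2\sqrt c(\sqrt p-\sqrt c)+(\sqrt p-\sqrt c)^2$. For the second, let $\lambda=2(\sqrt p-\sqrt c)^2$. Then $p\le2c+\lambda$ and $\|\lambda\|_1\le2r^2$. Expanding $(2c+\lambda)^{T\setminus U}$ gives
$$\sum_{T\supseteq U}F_T^2\,p^{T\setminus U}\le\sum_{\substack{|W|\le d\\W\cap U=\emptyset}}2^{d-|W|}\lambda^W\sum_{T\supseteq U\cup W}F_T^2\,c^{T\setminus(U\cup W)}\le(2+2r^2)^d\|F\|_c^2 .$$

**(c)** Assume $\|F\|_c=1$, and let $x,x'\sim P_c$ be independent. Independently for each row $i$, let $\zeta_i$ be $2x_i$ or $-2x'_i$ with equal probability. Then $\mathbb E[\zeta_i\mid x]=x_i-c_i$. Since $F$ is affine in each row, $F(x-c)=\mathbb E[F(\zeta)\mid x]$. Also, $\zeta$ has the law of $(2\varepsilon_ix_i)_i$ for independent uniform signs $\varepsilon_i$.

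Bonami's inequality states that a polynomial of degree $d$ in uniform signs has $L^q$ norm at most $(q-1)^{d/2}$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Apply Jensen's inequality, and then Bonami's inequality conditionally on $x$:
$$P_c[F^q]\le(4q)^{dq/2}\,\mathbb EY^{q/2},\qquad Y=\sum_TF_T^2x^T .$$
For a pattern $W$, grouping the terms of $Y$ by $U=T\cap W$ gives
$$\mathbb E[x^WY]\le c^W\sum_{U\subseteq W,\,|U|\le d}\ \sum_{T\supseteq U}F_T^2c^{T\setminus U}\le(1+|W|)^d\,\mathbb E[x^W].$$
On $[b]^n$, $Y^{l-1}$ is a nonnegative combination of monomials $x^W$ over patterns with $|W|\le(l-1)d$. Hence $\mathbb EY^l\le(ld)^d\,\mathbb EY^{l-1}$. It follows that $\mathbb EY^{q/2}\le(qd/2)^{dq/2}$, which proves the claim. ∎

Part (a) and Taylor's formula give a consequence that we use repeatedly. If $\|F\|\le1$ and $\|z\|_*,\|\delta\|_*\lesssim1$, then
$$|F(z)|\le\|F(\cdot+z)\|\lesssim1,\qquad|F(z+\delta)-F(z)-\partial_\delta F(z)|\lesssim\|\delta\|_*^2 .\tag{2}$$

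### A.2 Proof of Lemma 3

Let $\operatorname{sdp}(M)$ be the maximum of $\sum M_{TT'}\langle a_T,a'_{T'}\rangle$ over Euclidean vectors such that
$$\sum_{T\supseteq U}\|a_T\|_2^2\,c^{T\setminus U}\le1\quad\text{for all }|U|\le d,$$
and likewise for $a'$. This is a semidefinite program. Its value is convex in $M$ and at least $\|M\|$.

Alon and Naor (2006) show that for any matrix $Q$ and unit vectors $e_i,e'_j$, one can efficiently sample signs with
$$\mathbb E\sum Q_{ij}s_is'_j=\tfrac{2\ln(1+\sqrt2)}{\pi}\sum Q_{ij}\langle e_i,e'_j\rangle .$$
Apply this at an optimal solution, with $Q_{TT'}=M_{TT'}\|a_T\|_2\|a'_{T'}\|_2$. The coefficients $F_T=s_T\|a_T\|_2$ and $F'_{T'}=s'_{T'}\|a'_{T'}\|_2$ define unit tests, and $\mathbb E\,M(F,F')\ge0.56\operatorname{sdp}(M)$. The value never exceeds $\operatorname{sdp}(M)$, so it is at least $\operatorname{sdp}(M)/2$ with constant probability. ∎

### A.3 Proof of Lemma 4

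The sets in (G1) have VC dimension at most $Z$. For fixed $x$, membership in a set from (G2) is decided by the sign of a polynomial of degree $n+1$ in $O(knb)$ parameters. That class therefore has VC dimension $O(knb\log(2n))$ (Goldberg and Jerrum, 1995). The VC inequality, applied to the samples together with their component labels, shows that the sample is good with probability $0.99$.

Unit tests satisfy $|F(x-c)|\le(1+nb)^d\le\sqrt Z$ for every anchor. Integrate (G1) over thresholds and sum over $j\in\mathcal G$. This shows that the integrals of each of
$$FF',\qquad\mathbf 1\{F^2>L\},\qquad F^2\mathbf 1\{F^2>L\}$$
under $\mu_{\mathcal G}$ and $D_{\mathcal G}$ differ by at most $\eta_0$. In particular, (a) holds.

For (b), let $\mathsf h(p,c)\le2R$, and let $q$ be the least even integer with $q\ge R$. Write $F(x-c)=F'(x-p)$, where $F'=F(\cdot+p-c)$. By (2) and Lemma 2(b), $\|F'\|_p\lesssim1$. Lemma 2(c) then gives $P_p[F^q]^{1/q}\le L_0$ for some $1\le L_0\lesssim1$.

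Take $L=(eL_0)^2$. Markov's inequality and $e^{-q}\le\eta_0$ give
$$P_p(F^2>L)\le\eta_0,\qquad P_p[F^2\mathbf 1\{F^2>L\}]\le L\eta_0 .$$
These bounds pass to local mixtures by averaging, and to $\mu_{\mathcal G}$ with an additive loss of $\eta_0$. Finally,
$$\rho[F^2]\le L\|\rho\|_1+\nu[F^2\mathbf 1\{F^2>L\}].\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Theorem 5

Let $H(p)=\sum_xh(x)\prod_ip_{(i,x_i)}$. Then $H(p)=\mathbb E_{P_p}h$ for every product distribution $p$.

**Derivatives of $H$.** Fix a product distribution $r$. For a pattern $T$, let $H^r_T$ be the integral of $h$ against the product of the following signed measures: $\mathbf e_a-r_i$ in row $i$ if $(i,a)\in T$, and $r_i$ in every other row. Here $\mathbf e_a$ is the point mass at $a$.

If $y$ has zero row sums, then $y_i=\sum_ay_{(i,a)}(\mathbf e_a-r_i)$, and therefore
$$H(r+y)=\sum_TH_T^r\,y^T .\tag{3}$$

Fix a pattern $U$. Let $h_U$ be the function of the remaining rows obtained by integrating $h$ against $\mathbf e_a-r_i$ for each $(i,a)\in U$. Then $|h_U|\le2^{|U|}$. For a set $I$ of remaining rows, consider the numbers $H^r_{U\cup W}$ as $W$ ranges over assignments to $I$. They are the values of the $I$-component in the Efron–Stein decomposition of $h_U$ under $r$. The components are orthogonal, so
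$$\sum_{T\supseteq U}(H^r_T)^2\,r^{T\setminus U}=\mathbb E_{P_r}h_U^2\le4^{|U|}.$$
Thus, for $l\le d$, the homogeneous test $H^{r,l}=\sum_{|T|=l}H^r_Ty^T$ has $\|H^{r,l}\|_r\le2^l$. If $r$ is a convex combination of the $p^j$, then $\mathsf h(r,c)\le2R$. Lemma 2(b), with $r$ as the anchor, gives
$$\|H^{r,l}\|_c\lesssim1 .\tag{4}$$

**Interpolation.** Let $\Sigma_l=\{t\in\mathbb R_{\ge0}^l:\sum_st_s\le1\}$ and $r_t=p^0+\sum_{s=1}^lt_s(p^s-p^0)$. The Kergin interpolant is
$$\mathcal KH(p)=H(p^0)+\sum_{l=1}^m\int_{\Sigma_l}\nabla^lH(r_t)[p-p^0,\dots,p-p^{l-1}]\,dt .$$
It satisfies $\mathcal KH(p^j)=H(p^j)$ for all $j$. Indeed, suppose first that $H$ is a univariate polynomial of one linear form. Then this is Newton's interpolation formula, with the divided differences in Hermite–Genocchi form. Such functions span all polynomials, and $\mathcal K$ is linear.

For a product distribution $p$, put $y=p-c$ and $u^s=p^s-c$. These vectors have zero row sums. By (3) and multilinearity, the integrand equals
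$$\sum_{W\subseteq\{0,\dots,l-1\}}(-1)^{|W|}\,(l-|W|)!\ \Big(\prod_{s\in W}\partial_{u^s}\Big)H^{r_t,l}(y).$$
By (4) and Lemma 2(a,b), this is a test in $y$ of norm $\lesssim1$. Integrating over $t$ and summing over $l$ gives the required $F$.

For the final statement, interpolate $h=\operatorname{sign}(D'-D'')$ at the at most $2k$ components of the two mixtures. Then
$$\|D'-D''\|_1=(D'-D'')[F]\lesssim\|D'-D''\|_{\rm I}.\qquad∎$$

### B.2 Proof of Theorem 6

We use Auerbach's lemma together with the Hahn–Banach theorem. They say that every subspace $E\subseteq\mathbb R^\Omega$ has a basis $(e^a)$, and vectors $(v^a)$, such that
$$\|e^a\|_*=1,\qquad\|v^a\|\le1,\qquad u=\sum_a\langle v^a,u\rangle e^a\quad\text{for all }u\in E.$$
We call this an *Auerbach system* for $E$.

**Lemma 10 (Cross approximation).** *Let $\Gamma$ be the final operator in Cross$(\nu,B)$. Then $\|\Gamma\|\le3^k$ and $\|\phi_t\|_*\le2$. For $u$ supported on $B$, we have $u-\Gamma u=\sum_t\theta_t\phi_t$ with $|\theta_t|\le3^k\|u\|_*$.*

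*Moreover, let $D'=\sum_{j\le k'}w_jP_{c+u^j}$ with $k'\le k$. For every unit test $G$ of degree less than $d$ that involves no row of $B$,*
$$\Big\|\sum_jw_jG(u^j)\,\Gamma u_B^j\Big\|_*\le2\cdot18^k\,\|\nu-D'\|_{\rm I}.$$

*Proof.* The choice of $s$ gives $\|\phi_t\|_*\le2$, so each factor $I-\phi_tv^\top$ has norm at most $3$. Telescoping the updates proves the first assertions.

Define $AG=\sum_jw_jG(u^j)u^j_B$, which has rank at most $k$. For $v$ supported on $B$, the product $\langle v,y\rangle G(y)$ is a test of norm $\|v\|\|G\|$. Hence $\|A-\hat A\|\le\xi:=\|\nu-D'\|_{\rm I}$.

We claim that after $t$ updates, $\Gamma\hat A$ is within $18^t\xi$ of an operator of rank at most $k-t$. Suppose that before an update, $\|\Gamma\hat A-A'\|\le e$. Write $X=I-\phi v^\top$ for the update.

- If $s\le2e$, then $\|X\Gamma\hat A\|\le6s\le12e$, and we use the zero operator.
- Otherwise, $s'=\langle v,A'G\rangle\ge s/2$ and $\|A'\|\le5s/2$. The functional $\psi=v^\top A'/s'$ has norm at most $5$, and $\psi(G)=1$. The operator $A''=A'-(A'G)\psi$ vanishes on $\ker A'$ and on $G$, so its rank is smaller than that of $A'$. Since $X\Gamma\hat AG=0$, we have $\|XA'G\|_*\le3e$. Therefore $\|X\Gamma\hat A-XA''\|\le3e+15e=18e$.

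This proves the claim. At the end $\|\Gamma\hat A\|\le18^k\xi$, and so $\|\Gamma A\|\le(18^k+3^k)\xi$. ∎

**Lemma 11 (Exceptional rows).** *For every subspace $E\subseteq\mathbb R^\Omega$ of dimension at most $k$, there is $J\subseteq[n]$ with $|J|\le2k$ such that*
$$\|u\|_*\le2(k+1)\,\|u_{[n]\setminus B}\|_*\qquad\text{for every gap }B\text{ of }J\text{ and every }u\in E.$$

*Proof.* We first pass to a Euclidean norm. Take an Auerbach system for $E$, and put
$$c'=c+\sum_a|e^a|,\qquad Q(u)=\sum_\omega u_\omega^2/c'_\omega .$$
If $\|v\|\le1$, then $\|v^2\|\le1$, and so $\sum_\omega c'_\omega v_\omega^2\le1+k$. By Cauchy–Schwarz, $\|u\|_*^2\le(k+1)Q(u)$ for $u\in E$.

Now fix $u\in E$ and let $v=u/c'$. The Auerbach expansion gives $\|v\|_\infty\le\|u\|_*$, and clearly $\|\sqrt c\,v\|_2^2\le Q(u)$. Thus
$$Q(u)=\langle v,u\rangle\le\max\{\|u\|_*,\sqrt{Q(u)}\}\,\|u\|_* .$$
It follows that $Q(u)\le\|u\|_*^2$ and $\|v\|\le\|u\|_*$.

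Take a $Q$-orthonormal basis $(f^a)$ of $E$, and give row $i$ the weight $\sum_aQ(f^a_{\{i\}})$. The total weight is at most $k$. Scan the rows in order. Add a row to $J$ whenever the weight accumulated since the previous element of $J$ exceeds $1/2$. Then $|J|\le2k$, and each gap $B$ has weight at most $1/2$. Cauchy–Schwarz gives $Q(u_B)\le Q(u)/2$. Hence
$$\frac{\|u\|_*^2}{2(k+1)}\le Q(u_{[n]\setminus B})=\langle v,u_{[n]\setminus B}\rangle\le\|u\|_*\|u_{[n]\setminus B}\|_* .\qquad∎$$

*Proof of Theorem 6.* Write $D_0=\sum_jw_jP_{c+u^j}$ and $\xi=\eta+\|\nu-D_0\|_{\rm I}$. By Lemma 2(b), $\|u^j\|_*\lesssim1$. We exhibit one successful guess.

Choose $J$ by applying Lemma 11 to $E=\operatorname{span}\{u^j\}$. Let $\tilde w$ be $w$ rounded down to the grid. For each block $B$, let $\Gamma_B$ be the operator computed by Cross. By Lemma 10 we can choose $\tilde z_B^j\in\mathcal Z_B$ with
$$\|\tilde z_B^j-(u^j_B-\Gamma_Bu^j_B)\|_*\le2k\eta .\tag{5}$$

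**Step 1: the gaps.** Fix a gap $B$ and a vector $v$ with $\|v\|\le1$. By Lemmas 10 and 11,
$$|\langle v,\Gamma_Bu_B\rangle|\lesssim\|u_{[n]\setminus B}\|_*\qquad\text{for all }u\in E.$$
By Hahn–Banach, there is a linear test $G$, involving no row of $B$, such that $\|G\|\lesssim1$ and $G(u)=\langle v,\Gamma_Bu_B\rangle$ on $E$. Lemma 10 gives
$$\sum_jw_j\langle v,\Gamma_Bu_B^j\rangle^2=\Big\langle v,\sum_jw_jG(u^j)\Gamma_Bu^j_B\Big\rangle\lesssim\xi .$$
Apply this to the vectors $v^a$ of an Auerbach system for $\operatorname{span}\{\Gamma_Bu_B^j\}$. We obtain $\sum_jw_j\|\Gamma_Bu_B^j\|_*^2\lesssim\xi$. Together with (5),
$$\sum_jw_j\|u_B^j-\tilde z_B^j\|_*^2\lesssim\xi\qquad\text{for every gap }B.\tag{6}$$

**Step 2: the rows in $J$.** We modify $D_0$ one row at a time, replacing its parameters in row $i\in J$ by the output of Line 3. We show that $\tilde\kappa^i$ can be chosen so that the moment error stays $\lesssim\xi$. Each modification adds at most $2$ to a squared distance from $c$. Hence all intermediate mixtures are $2R$-local.

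Let $D'=\sum_jw_jP_{c+\bar u^j}$ be the current mixture, with $\|\nu-D'\|_{\rm I}\lesssim\xi$. Let $i\in J$ be an unmodified row, so that $\bar u^j_{\{i\}}=u^j_{\{i\}}$. Define
$$\mathcal B=\big\{(w_jG(\bar u^j))_{j\le k'}:\ \|G\|\le1,\ \deg G<d,\ G\text{ does not involve row }i\big\}.$$
This set is compact, and its points have entries $\lesssim1$ in absolute value by (2).

Choose points of $\mathcal B$ that form a basis of maximal volume for its span. By Cramer's rule, every point of $\mathcal B$ is a combination of them with coefficients in $[-1,1]$. Let these points be the rows of a $k'\times k'$ matrix $\kappa$, padded with zeros, and let $\tilde\kappa^i$ be its rounding to the grid.

By Lemma 10 applied to $D'$, and by (5), the feasible point $y^j=u^j_{\{i\}}$ has objective value $\lesssim\xi$ in Line 3. Let $(y^j)$ now be the minimizer, and put $\delta^j=y^j-u^j_{\{i\}}$. The triangle inequality gives
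$$\Big\|\sum_j\tilde\kappa^i_{lj}\delta^j\Big\|_*\lesssim\xi\qquad\text{for all }l.$$
Since $\|\delta^j\|_*\le\|\delta^j\|_1\le2$, the same holds with $\kappa$ in place of $\tilde\kappa^i$. Hence
$$\Big\|\sum_j\theta_j\delta^j\Big\|_*\lesssim\xi\qquad\text{for all }\theta\in\mathcal B.\tag{7}$$

Take an Auerbach system $(e^a,v^a)$ for $\operatorname{span}\{\delta^j\}$. A unit test $F$ is affine in row $i$, so the modification changes $D'[F]$ by exactly
$$\sum_jw_j\,\partial_{\delta^j}F(\bar u^j)=\sum_a\Big\langle v^a,\sum_jw_j\,(\partial_{e^a}F)(\bar u^j)\,\delta^j\Big\rangle .$$
Each $\partial_{e^a}F$ has degree less than $d$ and norm at most $\sqrt d$, and it does not involve row $i$. By (7), the change is $\lesssim\xi$ in absolute value.

After at most $2k$ modifications we obtain a $2R$-local mixture $\bar D=\sum_jw_jP_{c+\bar u^j}$. Its vectors $\bar u^j$ agree with $z^j$ on $J$ and with $u^j$ on the gaps. Using (6),
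$$\|\nu-\bar D\|_{\rm I}\lesssim\xi,\qquad\sum_jw_j\|\bar u^j-z^j\|_*^2\lesssim\xi .\tag{8}$$

**Step 3: linearization.** At every feasible point of Line 4, we have $\|z^j\|_*,\|\delta^j\|_*\lesssim1$. The point $\hat p^j=c+\bar u^j$ is feasible. By (2), (8) and $0\le w_j-\tilde w_j\le\eta$, it has $\Phi\lesssim\xi$. The minimizer therefore also has $\Phi\lesssim\xi$. Applying (2) at the minimizer gives
$$\Big\|\nu-\sum_j\tilde w_jP_{\hat p^j}\Big\|_{\rm I}\lesssim\Phi\lesssim\xi .$$
Line 5 returns a candidate at least this close to $\nu$. The triangle inequality proves the error bound.

**Running time.** There are at most $(n+1)^{2k}$ sets $J$, each with at most $4k+1$ blocks. Line 2 enumerates $O(k^3)$ elements of $\mathbb G$. Lines 3 and 4 are convex programs. Evaluating their objectives, and the norm in Line 5, means maximizing a linear function under $(nb)^{O(k)}$ convex quadratic constraints. ∎

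### B.3 Proof of Theorem 7

Let $\epsilon_t=\beta+\|\hat D_t-D_{\mathcal G}\|_1$. The positive and negative parts of $\hat D_t-D_{\mathcal G}$ are each dominated by a $2R$-local mixture. Lemma 4(b) and the inequality $|FF'|\le(F^2+F'^2)/2$ give
$$\|\hat D_t-D_{\mathcal G}\|_{\rm II}\lesssim\epsilon_t .$$

The measure $\nu^*=\min\{\nu,\mu_{\mathcal G}\}$ is feasible for the program defining $\nu_t$. It is obtained from $\mu_{\mathcal G}$ by deleting mass at most $\beta$. By Lemma 4, $\|\nu^*-D_{\mathcal G}\|_{\rm II}\lesssim\beta$. Lemma 3 now gives
$$\|\nu_t-\hat D_t\|_{\rm II}\le2\|\nu^*-\hat D_t\|_{\rm II}\lesssim\epsilon_t ,$$
and therefore $\|\nu_t-\mu_{\mathcal G}\|_{\rm II}\lesssim\epsilon_t$.

Let $\rho_+$ and $\rho_-$ be the positive and negative parts of $\nu_t-\mu_{\mathcal G}$. Each has mass at most $2\beta$, and $\rho_-\le\mu_{\mathcal G}$. For a unit test $F$, Lemma 4(b) gives $\rho_-[F^2]\lesssim\beta$. Hence
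$$\rho_+[F^2]\le\|\nu_t-\mu_{\mathcal G}\|_{\rm II}+\rho_-[F^2]\lesssim\epsilon_t .\tag{9}$$
By Cauchy–Schwarz, $|\rho_\pm[F]|\lesssim\sqrt{\beta\epsilon_t}$. With Lemma 4(a), this gives $\|\nu_t-D_{\mathcal G}\|_{\rm I}\lesssim\sqrt{\beta\epsilon_t}$.

Theorems 6 and 5 now yield $\epsilon_{t+1}\le L_1\sqrt{\beta\epsilon_t}$, where $1\le L_1\lesssim1$ does not depend on $t$. Since $\epsilon_0/\beta\le2/\eta$, induction gives
$$\epsilon_t\le L_1^2\,\beta\,(2/\eta)^{2^{-t}} .$$
Thus $\epsilon_{t_{\max}}\lesssim\beta$. This is the first claim, and (9) gives the second. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 8

Line 1 is implemented by applying Lemma 3 to the bilinear form associated with $V$. The form is positive semidefinite, so one of the two returned vectors has the required value. Every iteration removes a support point, and every split removes mass at least $\alpha/4$. This proves the bounds on the time and the list size.

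Normalize $\|\rho\|_1=1$, and let $\gamma'=\gamma\rho'/\rho$ be the surviving part of $\gamma$. We follow a branch that maintains
$$\|\gamma'\|_1\ge\|\gamma\|_1/2 .\tag{10}$$

**Comparing the anchors $m$ and $p$.** Assume (10), and let $m'$ be the mean under $\gamma'/\|\gamma'\|_1$. Then $m'\le(2/\alpha)m$ entrywise. The hypothesis and Cauchy–Schwarz give
$$|\langle v,m'-p\rangle|\le3\|v\|_p\qquad\text{for all }v.\tag{11}$$
Let $\|v\|_m\le1$, and put $s=\langle v^2,p\rangle$. Applying (11) to $v^2$ gives
$$s\le2/\alpha+3\max\{1,\sqrt s\}.$$
Hence $\|v\|_p\le5/\sqrt\alpha$. With $\sigma=10/\sqrt\alpha$ and $t_*=\langle v,p\rangle$, we obtain
$$\sum_x\gamma(x)(t(x)-t_*)^2\le\sigma^2\|\gamma\|_1 .\tag{12}$$
By Chebyshev's inequality and (10), $\rho'(|t-t_*|\le2\sigma)\ge\alpha/4$. Thus $a\le t_*+2\sigma$ and $a'\ge t_*-2\sigma$.

**Splits.** In Line 4, either $t_*-a\ge\Lambda/2$ or $a'-t_*\ge\Lambda/2$. Follow the branch that deletes the corresponding tail. By (12), the mass of $\gamma'$ drops by at most
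$$4\sigma^2\|\gamma\|_1/\Lambda^2=\alpha\|\gamma\|_1/16 .$$
There are at most $4/\alpha$ splits, so they cost at most $\|\gamma\|_1/4$ in total.

**Reweightings.** In Line 5 we have $|t_*-a|\le\Lambda+2\sigma$. Since $3\sigma\le\Lambda$, (12) gives
$$\sum_x\gamma'(x)(t(x)-a)^2\le4\Lambda^2\|\gamma\|_1,\qquad\text{whereas}\qquad\sum_x\rho'(x)(t(x)-a)^2\ge V(v)>16\Lambda^2 .$$
So $\gamma'$ loses at most $\|\gamma\|_1/4$ times the mass lost by $\rho'$. All reweightings together cost at most $\|\gamma\|_1/4$. This proves (10) by induction.

**Output.** By (10), the branch ends in Line 2. There $V(v)\le32\Lambda^2$ for all $\|v\|_m\le1$. Cauchy–Schwarz gives $|\langle v,m'-m\rangle|\le8\Lambda/\sqrt\alpha$. Together with (11),
$$|\langle v,p-m\rangle|=O(\alpha^{-3/2})\,\|v\|_m\qquad\text{for all }v.$$
Take $v=v_{m,p}$. By (1), $\mathsf h(m,p)\le\sqrt{\Delta(m,p)}=O(\alpha^{-3/2})$. ∎

### C.2 Proof of Theorem 9

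In a call Explore$(\mathcal C,t)$, say that a component is *captured* if it is within distance $R_t$ of an anchor. We follow one sequence of calls from Explore$(\emptyset,0)$. We show that each call in it does one of three things:

1. deletes an anchor;
2. leads to a call in which a new component is captured;
3. records an accurate hypothesis, which ends the sequence.

An anchor is added only in the second case, and it then captures the new component. Captured components stay captured after a deletion, since $R_t+R_t^K\le R_{t+1}$. Hence the first two cases occur at most $k$ times each. There are never more than $k$ anchors, and the third case occurs at some level $t\le2k$.

It remains to analyze a call that reaches Line 6. Write $R=R_t$. The anchors are pairwise more than $R^K$ apart, so the sets $\mathcal G_c$ of components captured by each anchor are disjoint. They are also nonempty. Let $L$ be the constant in Lemma 4, and let $L'\lesssim1$ be the factor in both conclusions of Theorem 7. Choose $K=K(k)$ so large that, for every $R\ge R_0$,
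$$R^{2K}\ge160k^2\max\{L,L'\},$$
and $R^K$ exceeds both $2R$ and the radius in Proposition 8 for $\alpha=1/(16k^2)$.

**The cells are nearly correct.** Suppose $\mathsf h(c,c')>R^K$, and put $\Delta=\Delta(c,c')$. By (1), $F=v_{c,c'}/\sqrt\Delta$ is a unit test for the anchor $c$, and
$$F^2\ge\Delta/4>R^{2K}/4>L\qquad\text{on }S(c,c').\tag{13}$$
By Lemma 4(b), every set $\mathcal G$ of components within distance $R$ of $c$ satisfies
$$\mu_{\mathcal G}(S(c,c'))\le2\eta_0 .\tag{14}$$

Let $w^*$ be the largest weight of an uncaptured component, or zero if there is none. Put $\bar w=\max\{w^*,10\eta\}$. Consider the iteration of Line 6 with $k_c=|\mathcal G_c|$ and $\beta\in[2k\bar w,4k\bar w]$.

The uncaptured components have total empirical mass at most $kw^*+\eta_0$. By (14), at most $2k\eta_0$ of $\mu_{\mathcal G_c}$ lies outside the cell of $c$. At most $2k\eta_0$ of the other captured mass lies inside it. Since $\|\mu-\mu^\circ\|_1\le2\eta$,
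$$\|\nu_c-\mu_{\mathcal G_c}\|_1\le2\eta+kw^*+\eta_0+4k\eta_0\le\beta .$$
So Theorem 7 applies in every cell. The mass of $\mu$ outside all cells is at most
$$\eta+kw^*+\eta_0+2k^2\eta_0\le\beta .$$
The discarded measure $\rho=\mu-\sum_c\nu'_c$ therefore satisfies
$$\|\rho\|_1\le(k+1)\beta\le8k^2\bar w .\tag{15}$$

**Case 1: $w^*\le10\eta$.** Then $\beta\le40k\eta$, and Theorem 7 gives
$$\Big\|\sum_c\hat D_c-D\Big\|_1\le kL'\beta+10k\eta\lesssim\eta .$$
Normalization at most doubles this error. If the sum is zero, the bound is at least one, and the initial member of the list suffices. So the list contains a hypothesis with error $\lesssim\eta$.

**Case 2: $w^*>10\eta$.** Let $p^*$ be an uncaptured component of weight $w^*$, and let $\mu_*$ be its empirical measure. If $p^*$ is within $R^K$ of an anchor, the call in Line 7 captures it. Assume therefore that it is farther than $R^K$ from every anchor.

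Let $S=\bigcap_cS(c,p^*)$, which is all of $[b]^n$ if there are no anchors. By (1), the complement of $S$ lies in $\bigcup_cS(p^*,c)$. Applying (14) with anchor $p^*$, and using Lemma 4(a), gives
$$\mu_*(S)\ge w^*-\eta_0-2k\eta_0 .$$
On the other hand, (13), (14) and the second conclusion of Theorem 7 give
$$\sum_c\nu'_c(S)\le\sum_c\Big(\mu_{\mathcal G_c}(S)+(\nu'_c-\mu_{\mathcal G_c})_+(S)\Big)\le k\Big(2\eta_0+\frac{4L'\beta}{R^{2K}}\Big)\le\frac\eta5+\frac{w^*}{10}.$$

Put $\gamma=\min\{\rho,\mu_*\}$. Pointwise,
$$\mu_*-\gamma\le(\mu^\circ-\mu)_++\sum_c\nu'_c ,$$
and $(\mu^\circ-\mu)_+$ has mass at most $\eta$. Summing over $S$ gives
$$\|\gamma\|_1\ge0.9\,w^*-1.5\,\eta\ge w^*/2 .$$
By (15), $\|\gamma\|_1\ge\|\rho\|_1/(16k^2)$.

Under $P_{p^*}$, the variance of $\langle v,x\rangle$ is at most $\langle v^2,p^*\rangle$. Lemma 4(a), with anchor $p^*$, therefore gives
$$\sum_x\gamma(x)\langle v,x-p^*\rangle^2\le(w^*+\eta_0)\|v\|_{p^*}^2\le4\|\gamma\|_1\|v\|_{p^*}^2 .$$
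Proposition 8 applies and returns some $m$ within $R^K$ of $p^*$. The call Explore$(\mathcal C\cup\{m\},t+1)$ captures $p^*$.

**Selection.** We have $R_{2k}\le R_0^{O_k(1)}\le\ln^{O_k(1)}(1/\eta)$. The list thus contains a hypothesis $D^\star$ with
$$\epsilon:=d_{\rm TV}(D^\star,D)\le\eta\ln^{O_k(1)}(1/\eta).$$
Lines 2–3 are the minimum-distance rule (Devroye and Lugosi, 2001). With probability $0.99$, all their estimates are accurate to within $\eta$.

By (G2) and Definition 1, $|\mu(S)-D(S)|\le2\eta$ for every set $S$ used by the rule. The estimated score of $D^\star$ is therefore at most $\epsilon+3\eta$. So the selected $\hat D$ satisfies $|\hat D(S)-\mu(S)|\le\epsilon+4\eta$ for all these sets. Taking $S=\{\hat D>D^\star\}$ gives $d_{\rm TV}(\hat D,D^\star)\le2\epsilon+6\eta$. Hence
$$d_{\rm TV}(\hat D,D)\le3\epsilon+6\eta\le\eta\ln^{C_k}(1/\eta).$$
The sample, the roundings in Lemma 3 and the final estimates fail with total probability at most $0.03$.

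**Running time.** The recursion has depth at most $2k+1$ and branching $O_k(\log(1/\eta))$. It therefore makes $\ln^{O_k(1)}(1/\eta)$ calls to Fit and records that many hypotheses. Every radius is also at most $\ln^{O_k(1)}(1/\eta)=O_k(1/\eta)$. Theorem 6 gives total time $O_k\big((nb)^{O(k)}\eta^{-O(k^3)}\big)$. ∎
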